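# A Shannon–McMillan Theorem for Quantum Fisher Information: Converting Asymmetry between Clustering Many-Body States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state that breaks a symmetry can serve as a clock or a reference frame, and the resource theory of asymmetry asks at what rate one such state can be turned into another. The answer is now known for independent copies. In this Letter, we determine it for any two translation-invariant states of quantum spin lattices, pure or mixed, that satisfy a power-law clustering bound with exponent larger than twice the lattice dimension. We resolve the quantum Fisher information (QFI) of a large cube according to the ratios of the eigenvalues of its state, and prove that this QFI spectrum has a thermodynamic limit. For on-site actions of any compact Lie group, the limiting spectrum and the unbroken subgroup give a necessary and sufficient condition for conversion with vanishing trace-distance error. The same QFI inequalities govern time translations generated by interacting finite-range Hamiltonians, provided that a clock with subextensive energy variance is supplied. For on-site $U(1)$ symmetry, the coherence cost is the total weight of the spectrum. If no nontrivial subgroup is unbroken, the distillable coherence is the weight at its endpoints.

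---

***Introduction.***—
A state that is not invariant under a symmetry carries information about a time, a phase or a direction. The resource theory of asymmetry (RTA) quantifies this information by allowing only operations that respect the symmetry [1]. Its basic problem is to find the rate at which one state can be converted into another.

For independent and identically distributed (i.i.d.) states, this problem has been solved in stages. For $U(1)$ symmetry, the quantum Fisher information (QFI) fixes the rates between pure states and the cost of mixed states [1,2], while full-rank states cannot be distilled at a positive rate [3]. For a compact Lie group, pure states are governed by the quantum geometric tensor [4]. Yamaguchi and Tajima recently settled the mixed case in finite dimensions, in terms of a one-parameter family of QFI matrices [5]. Their formula also enters the i.i.d. rate under thermal operations [6].

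The states of interacting systems are not i.i.d. To treat them, Yamaguchi and Tajima had earlier proposed an information-spectrum approach to QFI [7]. They expressed the $U(1)$ coherence cost of an arbitrary sequence, and the distillable coherence of a pure sequence, as spectral QFI rates. Bounds by smoothed skew informations followed [8]. These rates are limits of optimizations over all nearby many-body states, and Ref. [7] evaluates them only in the i.i.d. case. For entropy, the passage from such general formulas to a thermodynamic density is the Shannon–McMillan theorem [9], whose relative version gives the conversion law of ergodic states in thermodynamics [10]. The corresponding step for asymmetry has been missing.

In this Letter, we take this step for translation-invariant states whose correlations obey the decay bound (1) below. We assume no parent Hamiltonian, Markov property or condition on the rank. First, we show that the distribution of QFI over eigenvalue ratios has a thermodynamic limit, fixed by two-point functions of local operators. Second, we prove that this limit and the unbroken subgroup determine all conversion rates for on-site compact symmetries. The rate formula of Ref. [5] is the case of product states. Third, with a subextensive clock, we obtain the conversion law for the energetic coherence of interacting Hamiltonians.

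There are two obstacles. The symmetric logarithmic derivative (SLD), which is the optimal observable for QFI, depends on the whole eigenbasis of the state. For Gibbs states its locality can be derived from that of the Hamiltonian [11], but here there is no Hamiltonian to use. We show that the SLD can be approximated by an operator of polylogarithmic norm, and then use this operator as a local observable of the infinite system. The other obstacle is that the entire target state must be produced in trace norm. Known Gaussian approximations of this strength rely on i.i.d. or Markov structure [5,12,13]. Our protocol prepares a reference copy of the target and exchanges finitely many of its collective modes, which we prove to be almost uncorrelated with the rest.

The division of the problem into estimation, local conversion and group averaging follows Refs. [4,5], and the QFI criterion for Gaussian models is due to Ref. [5]. We also use the fluctuation algebra of Goderis, Verbeure and Vets [14] and Holevo's commutation operator [15]. The importance of asymptotic invariance under this operator was recognized by Fujiwara and Yamagata [16].

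***Resource theory of asymmetry on a lattice.***—
Place a copy of a finite-dimensional system on each site of $\mathbb Z^d$, and let $\tau_w$ be the translation by $w$. An operator is local if it acts on finitely many sites. For a state $\omega$ of the infinite lattice, write $\omega(A;B):=\omega(AB)-\omega(A)\omega(B)$. We call $\omega$ *clustering* if it is translation invariant and there are constants $c$ and $\alpha>2d$ such that

$$|\omega(A;B)|\le c\,\|A\|\,\|B\|\,|\Sigma|\,|\Sigma'|\;\mathrm{dist}(\Sigma,\Sigma')^{-\alpha}\tag{1}$$

for all $A$ and $B$ supported on disjoint finite sets $\Sigma$ and $\Sigma'$. Distances are in the maximum norm.

Exponential decay with any polynomial prefactor implies (1). For translation-invariant finite-range Hamiltonians, examples are unique gapped ground states [17], Gibbs states of chains [18], and high-temperature Gibbs states [19]. The condition is preserved by translation-invariant noisy circuits of finite depth.

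Let $\omega_L$ be the density matrix of $\omega$ on $\Lambda_L=\{1,\dots,L\}^d$. For $R>0$ we define a sequence with $Rm+o(m)$ sites,

$$\widehat\omega(R):=\{\omega_{L_m}\}_m,\qquad L_m:=\lceil (Rm)^{1/d}\rceil .$$

For a local operator $A$, set $A_{[L]}:=\sum_{w\in\Lambda_L}\mathbb E_L(\tau_wA)$, where $\mathbb E_L$ is the normalized partial trace over the sites outside $\Lambda_L$. Every translation-invariant finite-range Hamiltonian with open boundary conditions has this form.

Let a compact Lie group $G$ act on each site by a continuous unitary representation $U$. Fix a basis of the Lie algebra and write $U(\exp v)=e^{-iv\cdot h}$, where $h=(h_1,\dots,h_k)$ acts at the origin. Let $\mathcal U_g$ be the action of $g$ on all sites, and let $\mathrm{Sym}(\omega)$ be the subgroup fixing $\omega$. Primes refer to the output system, whose lattice dimension, site dimension and representation may differ from those of the input.

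A channel $\mathcal E$ is covariant if $\mathcal E\circ\mathcal U_g=\mathcal U'_g\circ\mathcal E$ for all $g$. We write $\{\rho_m\}\succ\{\sigma_m\}$ if there are covariant channels with $\|\mathcal E_m(\rho_m)-\sigma_m\|_1\to0$.

For $G=U(1)$, let $\phi$ be the chain of independent coherence bits $(|0\rangle+|1\rangle)/\sqrt2$ with generator $|1\rangle\langle1|$. As in Ref. [7], the coherence cost and the distillable coherence are

$$C_{\rm cost}(\omega):=\inf\{R\mid\widehat\phi(R)\succ\widehat\omega(1)\},\qquad C_{\rm dist}(\omega):=\sup\{R\mid\widehat\omega(1)\succ\widehat\phi(R)\},$$

where the supremum of the empty set is zero.

***Main results.***—
For a state $\rho=\sum_ip_i|i\rangle\langle i|$ and Hermitian operators $H=(H_1,\dots,H_k)$, define the *QFI spectrum* to be the following positive matrix-valued measure on $[-1,1]$:

$$\mu_{ab}(\rho,H):=\sum_{p_i+p_j>0}\frac{2(p_i-p_j)^2}{p_i+p_j}\,\overline{(H_a)_{ij}}\,(H_b)_{ij}\;\delta_{x_{ij}},\qquad x_{ij}:=\frac{p_j-p_i}{p_j+p_i}.\tag{2}$$

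Its total weight is the usual QFI matrix. Since $x_{ij}=\tanh\frac12(\ln p_j-\ln p_i)$, it sorts the contributions to QFI by differences of self-information. The matrices

$$\mathcal F^t(\rho,H):=\int\frac{\mu(\rho,H)(dx)}{1+tx},\qquad -1<t<1,$$

are the QFI family of Ref. [5], with $q=(1-t)/2$ in the notation used there.

**Theorem 1.** *Let $\omega$ be clustering, and let $h_1,\dots,h_k$ be Hermitian local operators. Then $L^{-d}\mu(\omega_L,h_{[L]})$ converges weakly to a measure $\mu_\omega$. In particular, the QFI densities*

$$f^t(\omega):=\lim_{L\to\infty}L^{-d}\mathcal F^t(\omega_L,h_{[L]})=\int\frac{\mu_\omega(dx)}{1+tx}$$

*exist for $|t|<1$. With $\Gamma(A,B):=\sum_w\omega(A^\dagger;\tau_wB)$, they satisfy, for all $\gamma\in\mathbb C^k$,*

$$\gamma^\dagger f^t(\omega)\gamma=\sup_{B\ {\rm local}}\frac{\big|\sum_w\omega([B^\dagger,\tau_w(\gamma\cdot h)])\big|^2}{\frac{1+t}2\Gamma(B,B)+\frac{1-t}2\Gamma(B^\dagger,B^\dagger)},\tag{3}$$

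*where $0/0=0$.*

At $t=0$, Eq. (3) says that sums of local observables asymptotically reach the best signal-to-noise ratio of any observable on the cube. Our main theorem is the following.

**Theorem 2.** *Let a compact Lie group act on-site, and let $\omega$ and $\omega'$ be clustering. Then $\widehat\omega(R)\succ\widehat{\omega'}(R')$ if and only if $\mathrm{Sym}(\omega)\subset\mathrm{Sym}(\omega')$ and*

$$R\,f^t(\omega)\ \ge\ R'f^t(\omega')\qquad\text{for all }t\in(-1,1).\tag{4}$$

The inequality is in the positive semidefinite order. The Taylor coefficients of $f^t$ determine the moments of $\mu_\omega$. Hence the two sequences are interconvertible exactly when their unbroken subgroups agree and $R\mu_\omega=R'\mu_{\omega'}$.

An interacting Hamiltonian does not generate an on-site action, and its orbits need not be periodic. The inequalities (4) still apply once a weak clock is available.

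**Theorem 3.** *Let $\omega$ and $\omega'$ be clustering, and write $\widehat\omega(R)=\{\rho_m\}$ and $\widehat{\omega'}(R')=\{\sigma_m\}$. Let the Hamiltonians be $h_{[L_m]}$ and $h'_{[L'_m]}$, where $h$ and $h'$ are any Hermitian local operators. Then (4) holds if and only if there are ancillary systems in states $\eta_m$ of energy variance $o(m)$, and time-translation covariant channels $\mathcal E_m$, such that $\|\mathcal E_m(\rho_m\otimes\eta_m)-\sigma_m\|_1\to0$.*

The two operational quantities of Ref. [7] can now be read off from the spectrum.

**Corollary 4.** *For an on-site action of $U(1)$ and a clustering state $\omega$,*

$$C_{\rm cost}(\omega)=\mu_\omega([-1,1])=f^0(\omega).$$

*If $\mathrm{Sym}(\omega)$ is trivial, then $C_{\rm dist}(\omega)=\mu_\omega(\{-1,1\})$. Otherwise $C_{\rm dist}(\omega)=0$.*

Indeed, $\mathrm{Sym}(\phi)$ is trivial and $f^t(\phi)=1/(1-t^2)$. For $k=1$ the measure $\mu_\omega$ is even, so

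$$\frac{f^t(\omega)}{f^t(\phi)}=\int\frac{1-t^2}{1-t^2x^2}\,\mu_\omega(dx).$$

As $|t|$ goes from $0$ to $1$, this decreases from $\mu_\omega([-1,1])$ to $\mu_\omega(\{-1,1\})$. Theorem 2 gives the corollary.

The spectrum is explicit for two important classes of states.

**Proposition 5.** *Let $\omega$ be clustering.*

*(i) Suppose that $\omega$ is pure and that (1) holds without the factor $|\Sigma'|$. Then $\mu_\omega$ is concentrated on $\{-1,1\}$. With $\Gamma_{ab}:=\Gamma(h_a,h_b)$,*

$$f^t(\omega)=\frac{2\Gamma}{1+t}+\frac{2\overline\Gamma}{1-t}.$$

*(ii) Suppose that $\omega$ is an equilibrium (KMS) state, at inverse temperature $0<\beta<\infty$, of a translation-invariant finite-range interaction with dynamics $A\mapsto A(s)$. Define the dynamical structure factor $\mathcal S$ by $\Gamma(h_a,h_b(s))=\int e^{i\nu s}\mathcal S_{ab}(d\nu)$. Then $\mu_\omega(\{-1,1\})=0$ and*

$$f^t(\omega)=\int\frac{2(1-e^{-\beta\nu})^2}{(1+t)+(1-t)e^{-\beta\nu}}\;\mathcal S(d\nu).\tag{5}$$

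Case (i) includes unique gapped ground states [17]. If such a state breaks $U(1)$ completely, then $C_{\rm cost}=C_{\rm dist}=4\Gamma(h,h)$, whatever the rank of its marginals. In case (ii), $C_{\rm dist}=0$. Relations between QFI and response functions are known for finite Gibbs states [20]. Equation (5) and Theorem 2 show that these measurable functions, together with the unbroken subgroups, fix the conversion rates between clustering equilibrium states.

***Local convertibility between clustering states.***—
Theorems 2 and 3 rest on a statement about rotations of size $m^{-1/2}$. Let $h$ and $h'$ be $k$-tuples of Hermitian local operators. Write $\widehat\omega(R)=\{\rho_m\}$ and $\widehat{\omega'}(R')=\{\sigma_m\}$. For $u\in\mathbb R^k$, put

$$\rho_m^u:=e^{-iu\cdot h_{[L_m]}/\sqrt m}\,\rho_m\,e^{iu\cdot h_{[L_m]}/\sqrt m},$$

and define $\sigma_m^u$ in the same way.

**Theorem 6.** *For clustering $\omega$ and $\omega'$, condition (4) holds if and only if there are channels $\mathcal L_m$ such that $\|\mathcal L_m(\rho_m^u)-\sigma_m^u\|_1\to0$ uniformly for $u$ in bounded sets.*

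The channels $\mathcal L_m$ need not be covariant. Theorems 1 and 6, Proposition 5 and the next lemma are proved in the Supplemental Material.

***Proof of Theorems 2 and 3.***—
To pass from small rotations to the whole group, we locate the input on its orbit by a weak measurement.

**Lemma 7.** *In the setting of Theorem 2, for every $\epsilon>0$ there are $u_0<\infty$ and quantum instruments with outcome $\hat g\in G$ such that the following holds for all large $m$ and all $g\in G$. On input $\mathcal U_g(\rho_m)$, the joint state of the outcome and the system is within $\epsilon$ in trace norm of $P_{m,g}\otimes\mathcal U_g(\rho_m)$, for some probability measure $P_{m,g}$. With $P_{m,g}$-probability at least $1-\epsilon$,*

$$\hat g^{-1}g\in\exp(u/\sqrt m)\,\mathrm{Sym}(\omega)\quad\text{for some }|u|\le u_0.\tag{6}$$

We first prove necessity in Theorem 2. Covariant channels that convert $\rho_m$ to $\sigma_m$ convert $\rho_m^u$ to $\sigma_m^u$ with the same error, so Theorem 6 gives (4). If $g\in\mathrm{Sym}(\omega)$, covariance also gives $\|\mathcal U'_g(\sigma_m)-\sigma_m\|_1\to0$. Restricting to an arbitrary fixed cube shows that $g\in\mathrm{Sym}(\omega')$.

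For sufficiency, take $\mathcal L_m$ from Theorem 6. Let $\mathcal C_m$ apply the instrument of Lemma 7 and then $\mathcal U'_{\hat g}\circ\mathcal L_m\circ\mathcal U_{\hat g}^{-1}$. On the event (6), the subgroup inclusion gives both $\mathcal U_{\hat g^{-1}g}(\rho_m)=\rho^u_m$ and $\mathcal U'_{\hat g^{-1}g}(\sigma_m)=\sigma^u_m$. Therefore

$$\sup_g\|\mathcal C_m(\mathcal U_g(\rho_m))-\mathcal U'_g(\sigma_m)\|_1\le3\epsilon+o(1).$$

The Haar average $\int dg\;\mathcal U_g'^{-1}\circ\mathcal C_m\circ\mathcal U_g$ is covariant and maps $\rho_m$ to $\sigma_m$ within the same error. Letting $\epsilon\to0$ slowly with $m$ proves Theorem 2.

For necessity in Theorem 3, note that a state of energy variance $o(m)$ moves by $o(1)$ in trace norm during a time $O(m^{-1/2})$. The channels $\mathcal L_m=\mathcal E_m(\,\cdot\otimes\eta_m)$ thus have the property in Theorem 6, and (4) follows.

Conversely, take $\mathcal L_m$ from Theorem 6. Choose $M_m\to\infty$ so slowly that the error vanishes uniformly for $|u|\le M_m^2$. Let the clock be a particle on a line whose Hamiltonian is its momentum, restricted to momenta in $[0,\sqrt m/M_m]$. Its state $\eta_m$ is a fixed wave packet rescaled to this interval. Its energy variance is $o(m)$, and its position $y$ satisfies $\sqrt m|y|\le M_m^2$ with probability tending to one. Measure $y$ and apply $\mathcal U'_y\circ\mathcal L_m\circ\mathcal U_{-y}$, where $\mathcal U_y$ is now evolution for time $y$. This channel is covariant because time evolution shifts the position. Its error tends to zero. ∎

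***Conclusion and Discussions.***—
We have shown that the asymptotic asymmetry of a clustering state under an on-site compact symmetry is described completely by its unbroken subgroup and its QFI spectrum. The spectrum depends only on two-point functions, although the conversion is accurate on the whole many-body state.

The theorems concern marginals of a single infinite-volume state. Section H shows that the locality of QFI can fail for other sequences, even when separated regions are uncorrelated. Our channels act collectively, and we obtain no rate of convergence for the error. We do not know whether the exponent $2d$ can be lowered. Critical states and phases with Goldstone modes generally violate (1), and their conversion theory remains open.

---

# Supplemental Material

Sections A and B prove Theorem 1, and Sections C–E prove Theorem 6. Sections F and G prove Lemma 7 and Proposition 5. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We regard $\sqrt\rho$ as a purification of $\rho$, on which operators act from the left.

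## A. The fluctuation space

In an eigenbasis of $\rho$, define

$$\langle X,Y\rangle_\rho:=\tfrac12\mathrm{Tr}\,\rho(X^\dagger Y+YX^\dagger)=\sum_{ij}\frac{p_i+p_j}2\overline{X_{ij}}Y_{ij},\qquad(\mathcal D_\rho X)_{ij}:=x_{ij}X_{ij},$$

with $x_{ij}=0$ if $p_i=p_j=0$. Up to a constant factor, $\mathcal D_\rho$ is the commutation operator [15]. It is a self-adjoint contraction for this semi-inner product, and the SLD for a generator $H$ is $-2i\mathcal D_\rho H$. Directly from the definitions,

$$\langle X,\mathcal D_\rho Y\rangle_\rho=\tfrac12\mathrm{Tr}\,\rho[X^\dagger,Y],\qquad\int\varphi\,d\mu_{ab}=4\langle H_a,\mathcal D_\rho^2\varphi(\mathcal D_\rho)H_b\rangle_\rho.\tag{S1}$$

Completing the square gives

$$\tfrac14\gamma^\dagger\mathcal F^t\gamma=\sup_Z\big\{2\,\mathrm{Re}\langle Z,\mathcal D_\rho(\gamma\cdot H)\rangle_\rho-\langle Z,(1+t\mathcal D_\rho)Z\rangle_\rho\big\}.\tag{S2}$$

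We also use two estimates for self-adjoint $X$ and $Y$:

$$\|(e^{i(X+Y)}-e^{iX})\sqrt\rho\|_2\le\|Y\|_\rho+\|[X,Y]\|,\tag{S3}$$

$$\|e^{iX}\rho e^{-iX}-\rho\|_1\le2\|e^{iX}\sqrt\rho\,e^{-iX}-\sqrt\rho\|_2\le2\|[X,\sqrt\rho]\|_2.\tag{S4}$$

The first follows from Duhamel's formula. The second holds also for unbounded $X$ when $X\sqrt\rho$ is Hilbert–Schmidt.

From now on $\omega$ is clustering. A *centered local sum* is an operator $X=\sum_{w\in\Sigma}X_w$ whose terms are Hermitian, have mean zero and uniformly bounded norm, and are supported within a fixed distance of $w$.

**Lemma 8.** *A centered local sum satisfies $\omega(X^2)=O(|\Sigma|)$ and $\omega(X^4)=O(|\Sigma|^2)$.*

*Proof.* The first bound follows from (1) and $\alpha>d$. For four sites, let $r=\max_i\min_{j\ne i}|w_i-w_j|$. When $r$ is large, one factor commutes with the other three and is far from them. Thus $\omega(X_{w_1}\cdots X_{w_4})=O((1+r)^{-\alpha})$.

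If $r\le2^n$, the graph joining points at distance at most $2^n$ has at most two components. There are $O(|\Sigma|^22^{2dn})$ such quadruples. The sum over dyadic ranges of $r$ converges because $\alpha>2d$. ∎

Define the linear map

$$J_LA:=L^{-d/2}\big(A_{[L]}-\omega(A_{[L]})\big).$$

By Lemma 8 its boundary terms are negligible, so $\omega((J_LA)^\dagger J_LB)\to\Gamma(A,B)$. In particular $\Gamma\ge0$. Let $\mathcal K$ be the Hilbert space obtained from the local operators and the form

$$\langle A,B\rangle:=\tfrac12\big(\Gamma(A,B)+\Gamma(B^\dagger,A^\dagger)\big)$$

by removing null vectors and completing. The relation $\Gamma(A,B)=\langle A,(1+\mathcal D)B\rangle$ defines a self-adjoint contraction $\mathcal D$ and extends $\Gamma$ to $\mathcal K$. For local operators,

$$\langle A,\mathcal DB\rangle=\tfrac12\sum_w\omega([A^\dagger,\tau_wB]).\tag{S5}$$

The map $A\mapsto A^\dagger$ extends to an antiunitary involution $\xi\mapsto\xi^*$, and $(\mathcal D\xi)^*=-\mathcal D\xi^*$. We call $\xi$ *real* if $\xi^*=\xi$.

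Write $\langle\cdot,\cdot\rangle_L$ and $\mathcal D_L$ for the objects associated with $\omega_L$. Then

$$\langle J_LA,J_LB\rangle_L\to\langle A,B\rangle,\qquad\langle J_LA,\mathcal D_LJ_LB\rangle_L\to\langle A,\mathcal DB\rangle.\tag{S6}$$

Operators $X_L$ on $\Lambda_L$ *represent* $\xi\in\mathcal K$, written $X_L\rightsquigarrow\xi$, if

$$\inf_{A\ \rm local}\Big(\limsup_L\|X_L-J_LA\|_L+\|\xi-A\|_{\mathcal K}\Big)=0.$$

This relation respects linear combinations and adjoints. Inner products of representatives converge to those of the vectors they represent.

## B. Locality of the SLD and proof of Theorem 1

**Lemma 9.** *Let $\rho$ be a state on $\mathbb C^N$, with $N\ge3$, and let $X$ be Hermitian. There is a Hermitian $Y$ with $\mathrm{Tr}\,\rho Y=0$ such that*

$$\|Y-i\mathcal D_\rho X\|_\rho\le N^{-1/2}\|X\|,\qquad\|Y\|\le c_0(\ln\ln N)\|X\|,$$

*where $c_0$ is an absolute constant.*

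*Proof.* Put $\eta=N^{-2}$ and

$$Y_{ij}:=i\,\frac{p_j-p_i}{p_i+p_j+2\eta}\,X_{ij}.$$

This matrix is Hermitian and has zero diagonal. With $P=p_i+p_j$, the fraction differs from $x_{ij}$ by at most $2\eta/(P+2\eta)$. Since $\frac P2\big(\frac{2\eta}{P+2\eta}\big)^2\le\frac\eta4$, we get $\|Y-i\mathcal D_\rho X\|_\rho^2\le\frac\eta4N\|X\|^2$.

Let $K=\ln(\rho+\eta)$, so that $\|K\|\le2\ln N$. The identity $\tanh(a/2)=2\int_0^\infty\sin(as)/\sinh(\pi s)\,ds$ gives

$$Y=\int_0^\infty\frac{e^{-isK}Xe^{isK}-e^{isK}Xe^{-isK}}{\sinh\pi s}\,ds.$$

The numerator has norm at most $\min\{2,\,8s\ln N\}\|X\|$. Integration gives the second bound. ∎

The next proposition strengthens the weak convergence in (S6).

**Proposition 10.** *If $X_L\rightsquigarrow\xi$, then $\varphi(\mathcal D_L)X_L\rightsquigarrow\varphi(\mathcal D)\xi$ for every continuous function $\varphi$ on $[-1,1]$.*

*Proof.* Let $A$ be Hermitian and local. We first show that

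$$\limsup_L\|\mathcal D_LJ_LA\|_L\le\|\mathcal DA\|_{\mathcal K}.\tag{S7}$$

Since $|s-M\sin(s/M)|\le s^2/M$, Lemma 8 gives

$$\|J_LA-M\sin(J_LA/M)\|_L=O(1/M)\quad\text{uniformly in }L.\tag{S8}$$

Apply Lemma 9 to $M\sin(J_LA/M)$ with $M=\ln L$. Here $\ln N=O(L^d)$. We obtain Hermitian operators $Y_L$ on $\Lambda_L$, of mean zero, with

$$\|Y_L\|=O(\ln^2L),\qquad\|Y_L-i\mathcal D_LJ_LA\|_L\to0.$$

In particular $\|Y_L\|_L$ is bounded. Each $Y_L$ is a local operator, so it is also a vector in $\mathcal K$. We estimate its norm there and its overlap with $i\mathcal DA$.

For the norm, let $P=L+\lceil L/\ln L\rceil$. The sum $\sum_{w\in\Lambda_{nP}}\tau_wY_L$ consists of $P^d$ translates of $\sum_{w\in\Lambda_n}\tau_{Pw}Y_L$. Apply the triangle inequality to standard deviations and let $n\to\infty$. This gives

$$\|Y_L\|_{\mathcal K}^2\le P^d\sum_{w\in\mathbb Z^d}\omega(Y_L;\tau_{Pw}Y_L).$$

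The term $w=0$ is $\|Y_L\|_L^2$. For $w\neq0$ the supports are at distance at least $|w|L/\ln L$. By (1), these terms sum to

$$O\big((\ln L)^4\,L^{2d}\,(L/\ln L)^{-\alpha}\big)=o(1).$$

Hence

$$L^{-d/2}\|Y_L\|_{\mathcal K}\le\|Y_L\|_L+o(1).\tag{S9}$$

For the overlap, (S5) gives $\langle Y_L,i\mathcal DA\rangle=\frac i2\sum_w\omega([Y_L,\tau_wA])$. Only translates that meet $\Lambda_L$ contribute. Their sum differs from $A_{[L]}$ by a constant and a centered local sum $B$ with $O(L^{d-1})$ terms. Since $|\omega([Y_L,B])|\le2\|Y_L\|_L\,\omega(B^2)^{1/2}=o(L^{d/2})$, we find

$$L^{-d/2}\langle Y_L,i\mathcal DA\rangle=\langle Y_L,i\mathcal D_LJ_LA\rangle_L+o(1)=\|Y_L\|_L^2+o(1).$$

The Cauchy–Schwarz inequality in $\mathcal K$ and (S9) now give $\|Y_L\|_L^2\le\|Y_L\|_L\|\mathcal DA\|_{\mathcal K}+o(1)$. This proves (S7).

Expanding the square and using (S6) and (S7), we obtain for every local $B$

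$$\limsup_L\|\mathcal D_LJ_LA-J_LB\|_L\le\|\mathcal DA-B\|_{\mathcal K}.$$

Thus $\mathcal D_LJ_LA\rightsquigarrow\mathcal DA$. By linearity, and because $\mathcal D_L$ and $\mathcal D$ are contractions, $X_L\rightsquigarrow\xi$ implies $\mathcal D_LX_L\rightsquigarrow\mathcal D\xi$. Iteration proves the claim for polynomials, and uniform approximation completes the proof. ∎

*Proof of Theorem 1.* By (S1) and Proposition 10,

$$L^{-d}\int\varphi\,d\mu_{ab}(\omega_L,h_{[L]})\ \to\ 4\langle h_a,\mathcal D^2\varphi(\mathcal D)h_b\rangle=:\int\varphi\,d(\mu_\omega)_{ab}.\tag{S10}$$

Taking $\varphi(x)=1/(1+tx)$ and completing the square gives

$$\tfrac14\gamma^\dagger f^t(\omega)\gamma=\sup_{\xi\in\mathcal K}\big\{2\,\mathrm{Re}\langle\xi,\mathcal D(\gamma\cdot h)\rangle-\langle\xi,(1+t\mathcal D)\xi\rangle\big\}.\tag{S11}$$

Local operators are dense in $\mathcal K$. Optimizing over their scalar multiples yields (3). ∎

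## C. The Gaussian limit of fluctuations

The first lemma is the noncommutative central limit theorem of Ref. [14]. We prove it under our hypothesis.

**Lemma 11.** *For Hermitian local $A_1,\dots,A_r$,*

$$\omega(e^{iJ_LA_1}\cdots e^{iJ_LA_r})\to\exp\Big(-\tfrac12\sum_j\Gamma(A_j,A_j)-\sum_{j<l}\Gamma(A_j,A_l)\Big).$$

*Proof.* Let $r=1$ and fix $n$. Place in $\Lambda_L$ a grid of $n^d$ cubes of side $\ell=\lfloor L/n\rfloor-\lceil L/\ln L\rceil$, at mutual distances at least $L/\ln L$. Let $X$ be the sum of the corresponding translates of $(\ell/L)^{d/2}J_\ell A$.

The difference $Y=J_LA-X$ is $L^{-d/2}$ times a centered local sum with $o(L^d)$ terms. Thus $\|Y\|_L\to0$ and $\|[X,Y]\|\to0$. Using (S3), then (1) with $\alpha>2d$, and then Taylor's formula with Lemma 8, we obtain

$$\omega(e^{iJ_LA})=\omega\big(e^{i(\ell/L)^{d/2}J_\ell A}\big)^{n^d}+o(1)=\Big(1-\frac{\Gamma(A,A)}{2n^d}+O(n^{-3d/2})\Big)^{n^d}+o(1).$$

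Letting $L\to\infty$ and then $n\to\infty$ settles this case.

Next let $X=J_LA$ and $Y=J_LB$. Their double commutators have norm $O(L^{-d/2})$. By Lemma 8, $[X,Y]\sqrt{\omega_L}=\theta\sqrt{\omega_L}+o(1)$, where $\theta=\Gamma(A,B)-\Gamma(B,A)$. For $F(s)=e^{-is(X+Y)}e^{isX}e^{isY}$ and $0\le s\le1$,

$$F'(s)=iF(s)\,e^{-isY}\big(Y-e^{-isX}Ye^{isX}\big)e^{isY}=F(s)\big(-s[X,Y]+o(1)\big).$$

Applying this to $\sqrt{\omega_L}$ and integrating gives $e^{iX}e^{iY}\sqrt{\omega_L}=e^{-\theta/2}e^{i(X+Y)}\sqrt{\omega_L}+o(1)$. Merging the factors from the right reduces the lemma to $r=1$. ∎

For real $\xi\in\mathcal K$, let $\hat\xi=a^\dagger(v)+a(v)$ be the bosonic field with $v=(1+\mathcal D)^{1/2}\xi$. Extend $\xi\mapsto\hat\xi$ complex linearly. In the Fock vacuum $\Omega$, these fields are centered Gaussian, and

$$\langle\Omega,\hat\xi^\dagger\hat\zeta\,\Omega\rangle=\Gamma(\xi,\zeta),\qquad[\hat\xi^\dagger,\hat\zeta]=2\langle\xi,\mathcal D\zeta\rangle.\tag{S12}$$

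**Lemma 12.** *Any real vectors $\xi_1,\dots,\xi_r$ have Hermitian representatives $X_{L,j}$ all of whose ordered joint moments converge to those of the $\hat\xi_j$. If $\xi_j$ is given as a Hermitian local operator $A_j$, we may also require $\|(e^{-iX_{L,j}}-e^{-iJ_LA_j})\sqrt{\omega_L}\|_2\to0$.*

*Proof.* At stage $n$, choose Hermitian local $A_j$ within $1/n$ of $\xi_j$, keeping those that are already given. Consider the operators $M\sin(J_LA_j/M)$. By Lemma 11, each joint moment converges to a mixed central difference quotient, with step $1/M$, of a Gaussian generating function. As $M\to\infty$, this quotient tends to the corresponding moment of the fields $\hat A_j$.

Choose $M$ so that the discrepancy is below $1/n$ for all moments of order at most $n$, and so that the error in (S8) is below $1/n$. Then let $n$ grow sufficiently slowly with $L$. The last assertion follows from (S3), because $X_{L,j}$ commutes with $J_LA_j$. ∎

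We call these *Gaussian representatives*. Complex vectors are represented through their real and imaginary parts. We may adjoin the quadratures of independent oscillators in vacuum or purified thermal states, and the joint moments still have a Gaussian limit.

The next lemma is a version of the usual strong resolvent convergence argument [21].

**Lemma 13.** *Let $X_L$ be such a finite family, with state vector $\Xi_L$ and limiting fields $\hat X$. For Hermitian noncommutative polynomials $P_1,\dots,P_l$ of degree at most two,*

$$\langle\Xi_L,e^{iP_1(X_L)}\cdots e^{iP_l(X_L)}\Xi_L\rangle\to\langle\Omega,e^{iP_1(\hat X)}\cdots e^{iP_l(\hat X)}\Omega\rangle.$$

*Proof.* The vectors $q(\hat X)\Omega$, with $q$ a polynomial, are the finite-particle vectors of a Fock space with finitely many modes. They are analytic for operators of degree at most two. By Nelson's theorem, a symmetric operator with a dense set of analytic vectors is essentially self-adjoint [21]. Hence each $P(\hat X)$ is essentially self-adjoint on these vectors. The same reasoning applies to $P(X_L)$, which has degree at most two in the adjoined oscillators, with matrix coefficients.

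Write $\psi_L\to\psi$ if

$$\inf_q\Big(\limsup_L\|\psi_L-q(X_L)\Xi_L\|+\|\psi-q(\hat X)\Omega\|\Big)=0.$$

By the convergence of moments, inner products then converge. Consider the functions $\varphi\in C_0(\mathbb R)$ for which $\psi_L\to\psi$ implies $\varphi(P(X_L))\psi_L\to\varphi(P(\hat X))\psi$. They form a closed algebra.

This algebra contains $(s\pm i)^{-1}$. Indeed, the resolvents are contractions, they map $(P(X_L)\pm i)q(X_L)\Xi_L$ to $q(X_L)\Xi_L$, and the limits $(P(\hat X)\pm i)q(\hat X)\Omega$ are dense. By the Stone–Weierstrass theorem the algebra is all of $C_0(\mathbb R)$.

Applying $\varphi(s)=e^{is}/(s+i)$ to $(P(X_L)+i)q(X_L)\Xi_L$ gives $e^{iP(X_L)}q(X_L)\Xi_L\to e^{iP(\hat X)}q(\hat X)\Omega$. By density and unitarity, $e^{iP}$ preserves all convergent sequences. Iteration proves the lemma. ∎

In particular, if two such products of unitaries agree on $\Omega$, their finite-size versions agree on $\Xi_L$ up to $o(1)$ in norm.

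## D. Comparison of two fluctuation spaces

The following lemma is the form of the Gaussian conversion criterion of Ref. [5] that we need. We give a proof that allows continuous spectrum.

**Lemma 14.** *Suppose that $f^t(\omega)\ge f^t(\omega')$ for all $|t|<1$. Let $V\subset\mathcal K'$ be a finite-dimensional subspace with $V^*=V$. There is a linear map $T:V\to\mathcal K$ such that, for all $\xi\in V$ and all $a$,*

$$T(\xi^*)=(T\xi)^*,\qquad\Gamma(T\xi,T\xi)\le\Gamma'(\xi,\xi),\qquad\langle T\xi,\mathcal Dh_a\rangle=\langle\xi,\mathcal D'h'_a\rangle.$$

*Proof.* Consider triples $(Q_+,Q_-,\ell)$ consisting of two Hermitian forms on $V$ and a sesquilinear form on $V\times\mathbb C^k$. Let $\mathcal W$ be the set of triples for which some linear $T$ satisfies

$$Q_\pm(\xi,\xi)\ge\langle T\xi,(1\pm\mathcal D)T\xi\rangle,\qquad\ell(\xi,\gamma)=\langle T\xi,\mathcal D(\gamma\cdot h)\rangle.\tag{S13}$$

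This set is convex. It is also closed, since $Q_++Q_-$ bounds $T$ and (S13) passes to weak limits of $T$. We claim that it contains the triple

$$Q'_\pm(\xi,\xi)=\langle\xi,(1\pm\mathcal D')\xi\rangle,\qquad\ell'(\xi,\gamma)=\langle\xi,\mathcal D'(\gamma\cdot h')\rangle.$$

Otherwise, some real linear functional $\Psi$ is strictly smaller at the primed triple than its infimum on $\mathcal W$. Write its dependence on the Hermitian forms as $\mathrm{tr}\,Z_+Q_++\mathrm{tr}\,Z_-Q_-$. Since $Q_\pm$ can be increased freely within $\mathcal W$, we have $Z_\pm\ge0$. Since $Q_\pm\ge0$ on $\mathcal W$, adding a small multiple of the identity to $Z_\pm$ preserves the strict inequality. So we may assume $Z_\pm>0$.

Simultaneous diagonalization by congruence gives a basis $\{\xi_j\}$ of $V$ and numbers $t_j\in(-1,1)$ with $Z_\pm=\sum_j\frac{1\pm t_j}2|\xi_j\rangle\langle\xi_j|$. For suitable $\gamma_j\in\mathbb C^k$,

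$$\Psi=\sum_j\Big[\tfrac{1+t_j}2Q_+(\xi_j,\xi_j)+\tfrac{1-t_j}2Q_-(\xi_j,\xi_j)-2\,\mathrm{Re}\,\ell(\xi_j,\gamma_j)\Big].$$

The vectors $T\xi_j$ can be chosen independently. Applying (S11) to both states gives

$$\inf_{\mathcal W}\Psi=-\tfrac14\sum_j\gamma_j^\dagger f^{t_j}(\omega)\gamma_j\le-\tfrac14\sum_j\gamma_j^\dagger f^{t_j}(\omega')\gamma_j\le\Psi(Q'_+,Q'_-,\ell').$$

This contradiction proves the claim.

Let $T$ satisfy (S13) for the primed triple. The involutions anticommute with $\mathcal D$ and $\mathcal D'$ and fix the generators. Hence $\xi\mapsto(T\xi^*)^*$ also satisfies (S13). The average of the two maps has all the required properties. ∎

## E. Proof of Theorem 6

Write $J$ for $J_{L_m}$ on the input and for $J_{L'_m}$ on the output. By (S3), the map $u\mapsto e^{-iJ(u\cdot h)}\rho_me^{iJ(u\cdot h)}$ is Lipschitz in trace norm on bounded sets, uniformly in $m$. The same holds on the output. Replacing $h$ and $h'$ by $\sqrt R\,h$ and $\sqrt{R'}\,h'$, we may therefore take $\rho_m^u$ and $\sigma^u_m$ to be generated by $J(u\cdot h)$ and $J(u\cdot h')$. Condition (4) becomes $f^t(\omega)\ge f^t(\omega')$.

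### Necessity

Let $B=B_1+iB_2$ be a local operator of the output, with $B_1$ and $B_2$ Hermitian. Fix $M$ and put

$$Z_m=M\sin(JB_1/M)+iM\sin(JB_2/M),\qquad\tilde Z_m=\mathcal L_m^\dagger(Z_m).$$

Both operators have norm at most $2M$. Apply the Kadison–Schwarz inequality to $Z_m^\dagger Z_m$ and $Z_mZ_m^\dagger$, and use the convergence at $u=0$. This gives

$$\langle\tilde Z_m,(1+t\mathcal D_{\rho_m})\tilde Z_m\rangle_{\rho_m}\le\langle Z_m,(1+t\mathcal D_{\sigma_m})Z_m\rangle_{\sigma_m}+o(1).$$

Along the $a$th coordinate axis, the function $u\mapsto\mathrm{Tr}\,\tilde Z_m^\dagger\rho_m^u-\mathrm{Tr}\,Z_m^\dagger\sigma_m^u$ tends to zero pointwise. Its second derivative is bounded uniformly in $m$ by Lemma 8. Its first derivative at zero therefore tends to zero. By (S1), this means

$$\langle\tilde Z_m,\mathcal D_{\rho_m}Jh_a\rangle_{\rho_m}=\langle Z_m,\mathcal D_{\sigma_m}Jh'_a\rangle_{\sigma_m}+o(1).$$

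Insert $\tilde Z_m$ in (S2). Let $m\to\infty$ and then $M\to\infty$, using Theorem 1, (S6) and (S8). The result is

$$\tfrac14\gamma^\dagger f^t(\omega)\gamma\ge2\,\mathrm{Re}\langle B,\mathcal D'(\gamma\cdot h')\rangle-\langle B,(1+t\mathcal D')B\rangle.$$

By (S11), the supremum of the right side over $B$ is $\frac14\gamma^\dagger f^t(\omega')\gamma$.

### Sufficiency

By the Lipschitz bound and a diagonal argument, it is enough to make the limiting error arbitrarily small on a given finite set of parameters $u$. Fix this set, a number $\kappa\in(0,1)$ and a positive integer $n$. On each side, all Gaussian representatives below are chosen jointly, including those of the generators $u\cdot h$ or $u\cdot h'$. By the last assertion of Lemma 12, Lemma 13 then applies to the rotations themselves.

*Step 1: collective modes of the target.* Divide $(\kappa,1]$ into $n$ intervals, on each of which $\arccos$ varies by at most $\delta=\pi/(2n)$. For each interval $I$, consider the span of the vectors $1_I(\mathcal D')h'_a$. Choose a basis of it that is orthogonal for $\langle\cdot,\cdot\rangle$ and orthonormal for $2\langle\cdot,\mathcal D'\cdot\rangle$. In total we obtain at most $kn$ vectors $\xi_j$. The number

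$$x_j:=\frac{\langle\xi_j,\mathcal D'\xi_j\rangle}{\langle\xi_j,\xi_j\rangle}=\frac1{2\langle\xi_j,\xi_j\rangle}$$

lies in the interval belonging to $\xi_j$.

The vectors $\xi_j^*$ lie in the negative spectral subspace of $\mathcal D'$. By (S12), the operators $b_j^\dagger:=\hat\xi_j$ are therefore canonical creation operators, with $\langle b_jb_l\rangle=0$ and $\langle b_jb_l^\dagger\rangle=\delta_{jl}(1+x_j)/(2x_j)$.

Introduce a register of oscillators $a_j$. The state with these moments is the thermal state

$$\Phi=\bigotimes_j(1-\lambda_j)\lambda_j^{a_j^\dagger a_j},\qquad\lambda_j=\frac{1-x_j}{1+x_j},$$

where $\lambda_j=0$ means the vacuum. Decompose

$$u\cdot h'=\sum_j(z_j\xi_j+\bar z_j\xi_j^*)+\zeta,\qquad z_j=2\langle\xi_j,\mathcal D'(u\cdot h')\rangle,\qquad\zeta=1_{[-\kappa,\kappa]}(\mathcal D')(u\cdot h').$$

The vector $\zeta$ is real, and $\hat\zeta$ commutes with all $b_j$. Put

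$$W_u=\exp\Big(-i\sum_j(z_ja_j^\dagger+\bar z_ja_j)\Big),\qquad\Phi^u=W_u\Phi W_u^\dagger.$$

For operators $X_j$ acting outside the register, define

$$S(X):=\exp\Big(\frac\pi2\sum_j(X_ja_j-X_j^\dagger a_j^\dagger)\Big).$$

If the $X_j$ are canonical creation operators, this is a beam splitter and $S(X)a_jS(X)^\dagger=X_j^\dagger$.

*Step 2: from the input to the register.* Apply Lemma 14 to $V=\mathrm{span}\{\xi_j,\xi_j^*\}$. The form $\Gamma'-\Gamma(T\cdot,T\cdot)$ is positive semidefinite on $V$. As in (S12), it is the vacuum two-point function of fields $\chi(\xi)$ of finitely many auxiliary oscillators.

Let $\tilde X_{m,j}$ be $\chi(\xi_j)$ plus a Gaussian representative of $T\xi_j$. The channel $\mathcal T_m$ appends the auxiliary oscillators and the register in their vacua, applies $S(\tilde X_m)^\dagger$, and keeps only the register.

The limiting operators $\tilde b_j^\dagger=\widehat{T\xi_j}+\chi(\xi_j)$ and their adjoints have the same two-point functions as the $b_j^\dagger$ and $b_j$. They are thus canonical modes in the state $\Phi$. Moreover,

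$$[\tilde b_j,\widehat{u\cdot h}]=2\langle T\xi_j,\mathcal D(u\cdot h)\rangle=z_j,$$

so the input rotation displaces them exactly as $W_u$ displaces the $a_j$. By Lemma 13, the characteristic function of $\mathcal T_m(\rho_m^u)$ converges pointwise to that of $\Phi^u$.

Matrix elements in the number basis are integrals of the characteristic function against integrable functions, so they converge too. For density operators whose limit has unit trace, this implies convergence in trace norm (see also Ref. [22]). Hence

$$\|\mathcal T_m(\rho_m^u)-\Phi^u\|_1\to0.\tag{S14}$$

*Step 3: from the register to the target.* Let $X_{m,j}$ and $Y_m$ be Gaussian representatives of $\xi_j$ and $\zeta$ on the output. Define

$$\mathcal I_m(\eta):=\mathrm{Tr}_{\rm reg}\big[S(X_m)(\sigma_m\otimes\eta)S(X_m)^\dagger\big],\qquad Z_m:=\sum_j(z_jX_{m,j}+\bar z_jX_{m,j}^\dagger).$$

Neither $\mathcal T_m$ nor $\mathcal I_m$ depends on which $u$ in the finite set is the true one. Let $\hat Z$ be the limit of $Z_m$. The limiting operators satisfy

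$$S(b^\dagger)W_u=e^{-i\hat Z}S(b^\dagger),\qquad e^{-i\widehat{u\cdot h'}}=e^{-i\hat Z}e^{-i\hat\zeta}.$$

By Lemma 13, the corresponding identities hold up to $o(1)$ on the vector $\Xi_m=\sqrt{\sigma_m}\otimes\sqrt\Phi$. Thus, in trace norm,

$$\mathcal I_m(\Phi^u)=e^{-iZ_m}\mathcal I_m(\Phi)e^{iZ_m}+o(1),\qquad\sigma_m^u=e^{-iZ_m}e^{-iY_m}\sigma_me^{iY_m}e^{iZ_m}+o(1).$$

Consequently,

$$\|\mathcal I_m(\Phi^u)-\sigma_m^u\|_1\le\|\mathcal I_m(\Phi)-\sigma_m\|_1+\|e^{-iY_m}\sigma_me^{iY_m}-\sigma_m\|_1+o(1).\tag{S15}$$

*Step 4: the rest of the target is undisturbed.* Both terms in (S15) are controlled by Proposition 10. For the second, the inequality $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(p+p')$ gives

$$\|[Y_m,\sqrt{\sigma_m}]\|_2^2\le2\|\mathcal D_{\sigma_m}Y_m\|_{\sigma_m}^2\to2\|\mathcal D'\zeta\|_{\mathcal K'}^2\le2\kappa^2\|u\cdot h'\|^2_{\mathcal K'}.$$

By (S4), this term is asymptotically at most $3\kappa\|u\cdot h'\|_{\mathcal K'}$.

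For the first term, the relation $a_j\sqrt\Phi=\sqrt{\lambda_j}\sqrt\Phi\,a_j$ gives

$$[X_{m,j}a_j,\Xi_m]=\big(\sqrt{\lambda_j}\,X_{m,j}\sqrt{\sigma_m}-\sqrt{\sigma_m}\,X_{m,j}\big)\otimes\sqrt\Phi\,a_j,\qquad\|\sqrt\Phi\,a_j\|_2^2=\frac{1+x_j}{2x_j}.$$

Consider a matrix element of $X_{m,j}$ in an eigenbasis of $\sigma_m$. Write the eigenvalues of its row and column as $\bar p(1-y)$ and $\bar p(1+y)$, so that $\mathcal D_{\sigma_m}$ multiplies it by $y$. In $\|[X_{m,j}a_j,\Xi_m]\|_2^2$, its squared modulus carries the weight

$$\frac{\bar p}{2x_j}\Big(\sqrt{(1-x_j)(1+y)}-\sqrt{(1+x_j)(1-y)}\Big)^2=\frac{2\bar p}{x_j}\sin^2\frac{\arccos y-\arccos x_j}2.$$

Hence

$$\|[X_{m,j}a_j,\Xi_m]\|_2^2\le\frac1{2x_j}\big\|(\arccos\mathcal D_{\sigma_m}-\arccos x_j)X_{m,j}\big\|_{\sigma_m}^2.$$

By Proposition 10 and the choice of the intervals, the limit of the right side is at most $\delta^2/(4x_j^2)\le\delta^2/(4\kappa^2)$.

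The operators $\sqrt\Phi\,a_j$ and their adjoints are mutually orthogonal in the Hilbert–Schmidt inner product. The commutators above and their adjoints therefore add in squares. Applying (S4) to $S(X_m)$ and tracing out the register gives

$$\limsup_m\|\mathcal I_m(\Phi)-\sigma_m\|_1\le\pi\Big(2kn\,\frac{\delta^2}{4\kappa^2}\Big)^{1/2}\le\frac4\kappa\sqrt{\frac kn}.$$

Together with (S14) and (S15), this shows that $\mathcal L_m=\mathcal I_m\circ\mathcal T_m$ satisfies

$$\limsup_m\|\mathcal L_m(\rho_m^u)-\sigma_m^u\|_1\le\frac4\kappa\sqrt{\frac kn}+3\kappa\|u\cdot h'\|_{\mathcal K'}.$$

Choosing $\kappa$ small and then $n$ large completes the proof. ∎

## F. Proof of Lemma 7

The stabilizers of the states $\omega_L$ form a decreasing sequence of closed subgroups with intersection $\mathrm{Sym}(\omega)$. Their dimensions, and then their numbers of components, are eventually constant. Thus the stabilizer of some $\omega_{L_0}$ equals $\mathrm{Sym}(\omega)$.

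Let $O_1,\dots,O_p$ be a Hilbert–Schmidt orthonormal basis of Hermitian operators on $\Lambda_{L_0}$, and put $F_i(g)=\mathrm{Tr}\,O_i\,\mathcal U_g(\omega_{L_0})$. The map $F$ smoothly embeds the compact manifold $G/\mathrm{Sym}(\omega)$ in $\mathbb R^p$, and $|F(g)-F(\hat g)|$ depends only on $\hat g^{-1}g$. Hence there are constants $c_1,c_2>0$ such that $|F(g)-F(\hat g)|\le c_1$ implies

$$\hat g^{-1}g\in\exp(v)\,\mathrm{Sym}(\omega)\quad\text{for some }v\text{ with }|v|\le c_2|F(g)-F(\hat g)|.\tag{S16}$$

Let $\bar O_i$ be the average of the translates of $O_i$ contained in $\Lambda_{L_m}$. The bound (1) is invariant under on-site rotations. In the state $\mathcal U_g(\rho_m)$, the operator $\bar O_i$ therefore has mean $F_i(g)$ and variance at most $c_3/m$, uniformly in $g$.

Take $p$ pointer particles with momenta $\Pi_i$, in centered Gaussian wave packets of position variance $M^2/m$ and momentum variance $m/(4M^2)$. Apply the unitaries $e^{-i\bar O_i\otimes\Pi_i}$ in turn. By telescoping, replacing all of them by $e^{-iF_i(g)\Pi_i}$ changes a purification of the total state by at most $p\sqrt{c_3}/(2M)$ in norm.

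Now measure the positions $y\in\mathbb R^p$. Up to $p\sqrt{c_3}/M$ in trace norm, the system is unchanged, and $y$ is an independent Gaussian vector with mean $F(g)$ and variance $M^2/m$ in each coordinate. Let $\hat g$ be a measurably chosen minimizer of $|F(\hat g)-y|$, so that $|F(\hat g)-F(g)|\le2|y-F(g)|$. Choose $M$ large and then $u_0$ large, and apply (S16). ∎

## G. Proof of Proposition 5

(i) Let $A$ be Hermitian and local, with mean zero. Let $X_L$ be $L^{-d/2}$ times the sum of those translates of $A$ whose supports lie at distance at least $L/\ln L$ from the complement of $\Lambda_L$. Then $X_L\rightsquigarrow A$ and $\|X_L\|=O(L^{d/2})$.

The GNS space of $\omega$ factorizes into the space of the cube and a space for its complement. Write the GNS vector in Schmidt form as $\sum_i\sqrt{p_i}|i\rangle|i'\rangle$, and define on the complement

$$K_L=\sum_{p_i,p_j>0}\frac{2\sqrt{p_ip_j}}{p_i+p_j}\,\overline{(X_L)_{ij}}\;|i'\rangle\langle j'|.$$

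The matrix $2\sqrt{p_ip_j}/(p_i+p_j)$ is positive semidefinite with unit diagonal. Entrywise multiplication by it is therefore contractive, and $\|K_L\|\le\|X_L\|$. A direct calculation gives

$$\langle X_L\otimes K_L\rangle=\sum_{p_i,p_j>0}\frac{2p_ip_j}{p_i+p_j}|(X_L)_{ij}|^2=\langle X_L,(1-\mathcal D_L^2)X_L\rangle_L.$$

Since $\omega$ is pure, the operators outside the cube act irreducibly on the second factor. By Kaplansky's density theorem, $K_L$ is a strong limit of local operators outside the cube with norm at most $\|K_L\|$. The assumed clustering bound thus applies to $K_L$. It shows that the left side is $O(L^d(L/\ln L)^{-\alpha})=o(1)$.

Proposition 10 now gives $\langle A,(1-\mathcal D^2)A\rangle=0$. Hence $\mathcal D^2=1$, and

$$(1+t\mathcal D)^{-1}=\frac{1+\mathcal D}{2(1+t)}+\frac{1-\mathcal D}{2(1-t)}.$$

The claims follow from (S10).

(ii) We show that the KMS condition passes to the fluctuations, as in Ref. [23]. Consider operators $\sum_rA_r$, where $A_r$ is supported within distance $r$ of the origin and $\|A_r\|$ decays faster than every power. By (1), they define vectors of $\mathcal K$, and the formula for $\Gamma$ extends to them.

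By the Lieb–Robinson bound [24], this class is invariant under the dynamics. Moreover, for local $A$ and $B$, the sum $\sum_w|\omega(A^\dagger;\tau_wB(s))|$ converges locally uniformly in $s$ and grows at most polynomially. Since $\omega$ is stationary, the dynamics induces a strongly continuous unitary group $e^{is\Theta}$ on $\mathcal K$.

For $\varphi\in C_c^\infty(\mathbb R)$, write $\varphi(\nu)=\int\check\varphi(s)e^{i\nu s}ds$ and $\varphi_\beta(\nu)=e^{-\beta\nu}\varphi(\nu)$. The KMS condition states that

$$\int\check\varphi(s)\,\omega(B(s)A^\dagger)\,ds=\int\check\varphi_\beta(s)\,\omega(A^\dagger B(s))\,ds.$$

Take $A$ and $B$ of mean zero and sum over the translates of $B$. This gives $(1-\mathcal D)\varphi(\Theta)=(1+\mathcal D)\varphi_\beta(\Theta)$, and hence $\mathcal D=\tanh(\beta\Theta/2)$. In particular, $\pm1$ are not eigenvalues of $\mathcal D$.

Finally, $\mathcal S_{ab}(I)=\langle h_a,(1+\mathcal D)1_I(\Theta)h_b\rangle$. By (S10),

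$$f^t(\omega)=\int\frac{4x^2}{(1+tx)(1+x)}\,\mathcal S(d\nu),\qquad x=\tanh(\beta\nu/2),$$

which is (5). ∎

## H. Decay of correlations alone does not make QFI local

Take a chain of odd length $n\ge3$, with a qubit and a classical sign $r_w$ at each site. Draw independent uniform signs $s_w$, which are not recorded. Prepare qubit $w$ in the state $(|0\rangle+e^{i\pi s_w/4}|1\rangle)/\sqrt2$. Choose the $r_w$ uniformly subject to $\prod_wr_w=\mathrm{sgn}\sum_ws_w$.

Every proper marginal is exactly i.i.d., so regions at distance at least two are uncorrelated. For $H=\sum_w|1\rangle\langle1|_w$, these marginals have QFI $1/2$ per site. Let $Y_w$ be the Pauli $Y$ operator at site $w$, and put

$$O=n^{-1/2}\sum_wY_w-\pi^{-1/2}\prod_wr_w.$$

Then $|\langle[O,H]\rangle|^2=n/2$ and $\langle O^2\rangle\to1-1/\pi$. By (S2), the QFI per site of the whole chain is asymptotically at least $\pi/(2\pi-2)>1/2$.

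Proposition 10 rules out this behavior for the marginals of a clustering state, because the optimal observable of one cube can be translated and reused throughout a larger one.
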